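\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\med}{med}

\title{An Optimal Composition Theorem\\ for the Utility of Private Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition theorems bound the privacy that is lost when a statistic is
released several times. We ask how much utility is gained. Gupte and
Sundararajan~\cite{GS} showed that one geometric release of a count is optimal,
at its privacy level, for every minimax consumer with a monotone loss-function.
We show that independent releases at levels $\eps_1,\dots,\eps_k$ serve every
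such consumer as well as its own optimal mechanism at level
\[
 \eps^*=\ln\frac{\E\,e^{|R|/2}}{\E\,e^{-|R|/2}},
 \qquad R=\pm\eps_1\pm\dots\pm\eps_k\ \text{ with uniformly random signs},
\]
and that no larger level has this property. A weighted median of the releases
attains the guarantee for all consumers at once. The theorem extends to adaptive
compositions of arbitrary mechanisms that have utility guarantees of this kind.

Matching a geometric release for \emph{all} loss-functions amounts to simulating
it exactly, and this is governed by the birthday paradox. For fixed $\lambda>1$
and $\eps\to0$, deriving one release at level $\lambda\eps$ takes
$\Theta(\eps^{-1+1/\lceil\lambda\rceil})$ releases at level $\eps$. We find the
leading constant whenever $\lambda$ is not an integer.
\end{abstract}

\section{Introduction}

\textbf{Repeated Releases:} Take the query \emph{Q: How many residents of a
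county were admitted to hospital with asthma last year?} A health department
answers it under differential privacy~\cite{DMNS} by adding two-sided geometric
noise. The same count later appears in a state report and in a research portal,
each time with fresh noise. An insurer who collects the three answers knows more
than a reader of any one of them.

Gupte and Sundararajan~\cite{GS} observe that colluding consumers can cancel
independent noise, and they prevent this by correlating the releases. When the
publishers do not coordinate, the noise stays independent. The cost in privacy is
then well understood~\cite{KOV,MV}. This paper is about what the consumers get
in return.

\textbf{A Scale for Utility:} The variance of an average says little to a
consumer who cares about a threshold, or who knows that the count is one of a few
values. Universal optimality suggests a scale that covers all consumers. Call a
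mechanism \emph{$\eps$-useful} if every consumer does as well with it as with the
best $\eps$-differentially private mechanism designed for that consumer. The main
theorem of~\cite{GS} says that one geometric release at level $\eps$ is
$\eps$-useful. We ask how this guarantee composes.

It is not obvious that it composes well. Usefulness compares mechanisms on
monotone decision problems only, and the way a consumer uses one release may
depend arbitrarily on the others. We prove that it obeys an exact law. The
consumer who gains least from pooling is the one who must choose between two
adjacent counts, and the level that this consumer attains is attained by everyone.
For example, two releases at the same level $\eps$ guarantee no more than one
does, while three guarantee about $3\eps/2$ when $\eps$ is small.

\textbf{Deriving a Better Release:} The multi-level scheme of~\cite{GS} turns an
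accurate geometric release into a noisier one. Can colluders reverse this step,
and turn many noisy releases into an exact sample of a more accurate geometric
mechanism? This is what they need in order to match that mechanism for
loss-functions that are not monotone. They can, but only by finding releases that
\emph{coincide}. Doubling a small level $\eps$ takes seven releases for monotone
consumers and $\Theta(\eps^{-1/2})$ for exact derivation. Going slightly beyond
doubling takes $\Theta(\eps^{-2/3})$, and the exponent jumps again at every
integer.

\section{Model and Results}
\label{sec:model}

This section fixes the definitions and states the two theorems.
Section~\ref{sec:char} characterizes usefulness, and Section~\ref{sec:app} proves
the theorems.

\subsection{Mechanisms and Differential Privacy}

The true result of a count query is an integer $i\in N=\{0,\dots,n\}$, where
$n\ge1$. As in~\cite{GS}, mechanisms are oblivious: a \emph{mechanism} $x$
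outputs an element $r$ of a countable range with a probability $x_{i,r}$ that
depends on the database only through $i$. It is \emph{$\eps$-differentially
private} if $e^{-\eps}x_{i,r}\le x_{i+1,r}\le e^{\eps}x_{i,r}$ for all $i<n$ and
all $r$. We call $\eps>0$ the \emph{level}; the parameter of~\cite{GS} is
$\alpha=e^{-\eps}$. The \emph{geometric mechanism} $G_\eps$ outputs $i+Z$, where
\[
 \Pr[Z=z]=g_\eps(z):=\tanh(\eps/2)\,e^{-\eps|z|},\qquad z\in\mathbb Z.
\]
A mechanism is \emph{derivable} from $M$ if it is obtained by applying to the
output of $M$ a randomized map, or \emph{interaction}, that does not depend on
$i$. Clamping the output of $G_\eps$ to $N$ loses nothing: each version is
derivable from the other~\cite{GS}.

\subsection{Minimax Consumers and Useful Mechanisms}

A \emph{consumer} has a loss-function $l:N\times N\to\mathbb R$ and nonempty
side-information $S\subseteq N$. Its loss from a mechanism $x$ with range $N$ is
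\[
 L(x)=\max_{i\in S}\sum_{r\in N}x_{i,r}\,l(i,r).
\]
Facing a mechanism $M$, it picks the best interaction. We write $L^*(M)$ for the
minimum of $L(y)$ over mechanisms $y$ with range $N$ that are derivable from $M$.
The consumer is \emph{monotone} if, for every $i$, $l(i,r)$ does not decrease as
$r$ moves away from $i$ in either direction.

\begin{definition}[Usefulness]
A mechanism $M$ is \emph{$\eps$-useful} if $L^*(M)\le L(x)$ for every monotone
consumer and every $\eps$-differentially private mechanism $x$ with range $N$.
\end{definition}

The loss-functions of~\cite{GS} are non-decreasing functions of $|i-r|$ for each
$i$. Ours include these, and may also treat overestimates and underestimates
differently. The mechanism $G_\eps$ is $\eps$-useful for the larger class too, as
we check in Section~\ref{sec:char}.

\subsection{Pooling Releases}

An \emph{adaptive composition} of $M_1,\dots,M_k$ runs these mechanisms in order
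on the same count, with fresh randomness, and releases all $k$ outputs. The
mechanism $M_j$ may be selected, by a known rule, as a function of the earlier
outputs. We say that $M_j$ is useful or private at a given level if this holds
for every value of those outputs.

Given levels $\eps_1,\dots,\eps_k$, let $\sigma_1,\dots,\sigma_k$ be independent
uniform signs, and put
\begin{equation}\label{eq:star}
 R=\sum_{j=1}^k\sigma_j\eps_j,\qquad
 \eps^*=\ln\frac{\E\,e^{|R|/2}}{\E\,e^{-|R|/2}}.
\end{equation}
The \emph{weighted median} $\med(r_1,\dots,r_k)$ is chosen by a fair coin from
two numbers: the largest $t$ such that $\sum_{j:r_j\ge t}\eps_j$ is more than
half of $\sum_j\eps_j$, and the largest $t$ such that it is at least half.

\begin{restatable}{theorem}{compthm}\label{thm:comp}
Let $M$ be an adaptive composition of $M_1,\dots,M_k$.
\begin{enumerate}
\item (Composition of Utility) If each $M_j$ is $\eps_j$-useful, then $M$ is
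$\eps^*$-useful.
\item (Optimality) If each $M_j$ is $\eps_j$-differentially private, then $M$ is
not $\eps$-useful for any $\eps>\eps^*$.
\item (A Common Summary) If $M_j=G_{\eps_j}$ for each $j$, then the weighted
median of the outputs is by itself $\eps^*$-useful.
\end{enumerate}
\end{restatable}

Independent geometric releases satisfy the hypotheses of all three parts. So they
are worth exactly $\eps^*$, the bound in part~1 cannot be improved, and no other
mechanisms at the same levels are worth more. A coalition can agree on the
weighted median without knowing its members' preferences.

Part~2 is witnessed by the consumer with $S=\{0,1\}$ and $l(i,r)=\one[i\ne r]$.
Hence the worth of geometric releases is also exactly $\eps^*$ for the narrower
class of~\cite{GS}. The proofs of parts~1 and~3 bound the expected loss at each
$i$ separately, so their conclusions also hold for Bayesian consumers.

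\subsection{Deriving a Geometric Mechanism from Noisier Ones}

For $\lambda>1$, let $K_n(\eps,\lambda)$ be the least $k$ such that
$G_{\lambda\eps}$ is derivable from $k$ independent releases of $G_\eps$. By
Theorem~\ref{thm:char} below, it is also the least $k$ for which these releases
serve every consumer, monotone or not, as well as $G_{\lambda\eps}$ does.

\begin{restatable}{theorem}{derivthm}\label{thm:deriv}
Fix $\lambda>1$, and let $m=\lceil\lambda\rceil$, $\theta=\lambda-m+1\in(0,1]$
and
\[
 k_0=(m!\,\lambda\theta)^{1/m}\,(2/\eps)^{1-1/m}.
\]
As $\eps\to0$, uniformly in $n\ge2$,
\[
 (1-o(1))\,k_0\le K_n(\eps,\lambda)\le O(k_0).
\]
If $\lambda$ is not an integer, then $K_n(\eps,\lambda)=(1+o(1))\,k_0$.
\end{restatable}

We outline the proofs. The event that a weighted median exceeds a threshold is a
weighted vote. Theorem~\ref{thm:comp} reduces to an inequality on how fast the
probability of winning this vote falls as the threshold rises. The inequality is
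multilinear in the voters' probabilities, so only its extreme cases need to be
checked. Theorem~\ref{thm:deriv} rests on the corner of $\ln g_{\lambda\eps}$ at
zero. One release supplies a corner of size $\eps$, and corners add up only where
releases coincide. For the upper bound we assemble an approximate sample from
such coincidences, and remove the error with the three-term condition
of~\cite{GS}.

\subsection{Comparison with Composition of Privacy}

The next proposition describes $\eps^*$. Write $\|\eps\|^2=\sum_j\eps_j^2$ and
$V=\sum_j\ln\cosh(\eps_j/2)$.

\begin{restatable}{proposition}{starprop}\label{prop:star}
The level $\eps^*$ has the following properties.
\begin{enumerate}
\item $\eps^*\ge\max_j\eps_j$, with equality if and only if the largest level is
at least the sum of the others.
\item For the levels $t\eps_1,\dots,t\eps_k$, it equals $(1+o(1))\,t\,\E|R|$ as
$t\to0$.
\item $\max\{\|\eps\|/\sqrt8,\ V\}\le\eps^*\le\|\eps\|+2V$.
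\end{enumerate}
\end{restatable}

For $k$ releases at a level $\eps\le1$, part~3 gives
$\eps^*=\Theta(\sqrt k\,\eps+k\eps^2)$. This has the shape of advanced
composition~\cite{DRV}, but it is a guarantee of utility against pure
differential privacy, and it involves no failure probability.

The same $k$ releases thus have three different equivalent levels. Let $k$ be
fixed and let $\eps\to0$. They cost $k\eps$ in privacy, and some consumers receive
all of this (Appendix~\ref{app:best}). Every monotone consumer receives at least
$\eps^*\sim\eps\,\E|\sigma_1+\dots+\sigma_k|$, which is about $\eps\sqrt{2k/\pi}$
for large $k$. The best geometric mechanism derivable from them has level only
$(1+o(1))\eps$.

\subsection{Related Work}

Universal optimality of one geometric release is due to Ghosh, Roughgarden and
Sundararajan~\cite{GRS} for Bayesian consumers, and to Gupte and
Sundararajan~\cite{GS} for minimax consumers. Schmutte and Yoder~\cite{SY} treat
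supermodular decision problems. Brenner and Nissim~\cite{BN} rule out universal
optimality for sums, histograms and bundles of different counts, and ask for a
notion of approximate optimality that composes. Our result concerns repeated
releases of one query, and does not settle their question for different queries.
We know of no earlier composition theorem for a utility guarantee that holds for
all consumers.

Work on multiple privacy levels constructs correlated releases from which
colluders gain nothing~\cite{GS,KHP,ARNP,Wang}. Independent releases appear there,
and in work on pricing~\cite{LLMS}, through their privacy cost or the variance of
a linear combination. For Gaussian noise the variance settles the matter, because
the inverse-variance average is sufficient and again Gaussian (see,
e.g.,~\cite{ARNP}). Geometric noise has no such closure property.

The optimal composition of privacy was found by Kairouz, Oh and
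Viswanath~\cite{KOV} and by Murtagh and Vadhan~\cite{MV}. Part~2 of
Theorem~\ref{thm:comp} is a short consequence of their reduction to randomized
response, together with the optimality of weighted voting~\cite{NP}. Our
contribution to that theorem is the matching guarantee in parts~1 and~3.

Section~\ref{sec:char} uses classical tools from the comparison of experiments:
the separation argument of Blackwell~\cite{Blackwell} and the quantile matching of
Lehmann~\cite{Lehmann}; see also~\cite{QS}. Smoothing geometric noise by a uniform
variable, so that its threshold tests are extremal, follows Awan and
Slavkovi\'c~\cite{AS}. Mu et al.~\cite{MPST} and Farooq et al.~\cite{FFHT} compare
many copies of one experiment with many copies of another. Lemma~12
of~\cite{FFHT} implies that $K_n(\eps,\lambda)$ is finite, but does not determine
its growth.

\section{Characterizing Useful Mechanisms}
\label{sec:char}

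We first replace the quantifier over consumers by finitely many error
probabilities. A \emph{cut} $c\in\{1,\dots,n\}$ \emph{separates} $i$ and $r$ if
$\min(i,r)<c\le\max(i,r)$. For a mechanism $x$ with range $N$, let $e_{i,c}(x)$ be
the probability, on input $i$, that $c$ separates $i$ and the output. Say that $y$
is \emph{as sharp as} $x$ if $e_{i,c}(y)\le e_{i,c}(x)$ for all $i,c$. In terms of
the tails $\bar x_{i,c}=\sum_{r\ge c}x_{i,r}$, this means
\[
 \bar y_{i,c}\ge\bar x_{i,c}\quad(c\le i),\qquad
 \bar y_{i,c}\le\bar x_{i,c}\quad(c>i).
\]

\begin{theorem}\label{thm:char}
Let $M$ be a mechanism, and let $x$ be a mechanism with range $N$.
\begin{enumerate}
\item $L^*(M)\le L(x)$ for every monotone consumer if and only if some mechanism
derivable from $M$ is as sharp as $x$.
\item (Blackwell) $L^*(M)\le L(x)$ for every consumer if and only if $x$ is
derivable from $M$.
\end{enumerate}
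\end{theorem}

\begin{proof}
The monotone loss-functions are exactly those of the form
\[
 l(i,r)=l(i,i)+\sum_c w_{i,c}\,\one[c\text{ separates }i\text{ and }r],
 \qquad w_{i,c}\ge0.
\]
So a mechanism as sharp as $x$ has no larger expected loss at any $i$. This gives
the ``if'' direction of part~1, and that of part~2 is immediate.

Let $\mathcal D$ be the set of mechanisms with range $N$ derivable from $M$. It is
convex and compact, being a continuous affine image of a product of simplices.
Suppose no $y\in\mathcal D$ is as sharp as $x$. Then
$\{e(y)-e(x):y\in\mathcal D\}$ misses the closed non-positive orthant. By
separation there is $w\ge0$ with $\langle w,e(y)-e(x)\rangle>0$ for all
$y\in\mathcal D$. Take $S=N$ and
\[
 l(i,r)=\sum_c w_{i,c}\bigl(\one[c\text{ separates }i\text{ and }r]-e_{i,c}(x)\bigr).
\]
Then $L(x)=0$, while the expected losses of each $y\in\mathcal D$ have a positive
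sum over $i$. Hence $L^*(M)>0$.

Similarly, if $x\notin\mathcal D$, choose real $w_{i,r}$ with
$\langle w,y-x\rangle>0$ on $\mathcal D$, and take
$l(i,r)=w_{i,r}-\sum_s w_{i,s}x_{i,s}$.
\end{proof}

Next we give a condition under which additive noise can be made as sharp as any
private mechanism.

\begin{definition}[Steepness]
A function $H:\mathbb R\to(0,1)$ is \emph{$\eps$-steep} if it is continuous and
strictly decreasing, $H(-t)=1-H(t)$ for all $t$, and
$H(t+1)\le e^{-\eps}H(t)$ for all $t\ge-1/2$. We extend it continuously by
$H(-\infty)=1$ and $H(\infty)=0$.
\end{definition}

\begin{lemma}\label{lem:thresh}
Let $H$ be $\eps$-steep, and let $x$ be $\eps$-differentially private with range
$N$. There are thresholds $-\infty\le\tau_1\le\dots\le\tau_n\le\infty$ such that
\[
 H(\tau_c-i)\ge\bar x_{i,c}\quad(c\le i),\qquad
 H(\tau_c-i)\le\bar x_{i,c}\quad(c>i).
\]
\end{lemma}

\begin{proof}
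Let $\psi(u)=\min\{e^\eps u,\ 1-e^{-\eps}(1-u)\}$, a strictly increasing function.
Privacy, applied to an event and its complement, gives
$\bar x_{i+1,c}\le\psi(\bar x_{i,c})$. Steepness gives $H(t-1)\ge\psi(H(t))$ for
all $t$. Indeed, $H(t-1)\ge e^\eps H(t)$ for $t\ge1/2$, and for $t\le1/2$,
\[
 1-H(t-1)=H(1-t)\le e^{-\eps}H(-t)=e^{-\eps}(1-H(t)).
\]
Define $\tau_c$ by $H(\tau_c-c)=\bar x_{c,c}$. For $i\ge c$, upward induction
gives
\[
 H(\tau_c-i-1)\ge\psi(H(\tau_c-i))\ge\psi(\bar x_{i,c})\ge\bar x_{i+1,c}.
\]
For $i<c$, downward induction gives
\[
 \psi(H(\tau_c-i))\le H(\tau_c-i-1)\le\bar x_{i+1,c}\le\psi(\bar x_{i,c}).
\]
Finally, $H(\tau_{c+1}-c)\le\bar x_{c,c+1}\le\bar x_{c,c}=H(\tau_c-c)$, so
$\tau_c\le\tau_{c+1}$.
\end{proof}

Given such thresholds, \emph{rounding} a real number $s$ means replacing it by
$|\{c:\tau_c\le s\}|\in N$. The result is at least $c$ exactly when $s\ge\tau_c$.
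So if $\Pr[Y\ge t]=H(t)$, then rounding $i+Y$ gives a mechanism as sharp as $x$.

For example, let $Z\sim g_\eps$, let $U$ be uniform on $[-1/2,1/2]$ and
independent of $Z$, and put $q_\eps(t)=\Pr[Z+U\ge t]$. This function is linear
between consecutive half-integers, and
$q_\eps(s-1/2)=e^{-\eps s}/(1+e^{-\eps})$ for integers $s\ge0$. Therefore
\begin{equation}\label{eq:q}
 q_\eps(t)\le\frac1{1+e^{-\eps}}\quad\text{and}\quad
 q_\eps(t+1)=e^{-\eps}q_\eps(t)\qquad(t\ge-1/2).
\end{equation}
Thus $q_\eps$ is $\eps$-steep, which recovers the fact that $G_\eps$ is
$\eps$-useful.

\section{Applications of the Characterization}
\label{sec:app}

Part~1 of Theorem~\ref{thm:char} leads to the composition theorem. Part~2 reduces
the case of arbitrary loss-functions to exact derivation, which we treat
afterwards.

\subsection{Monotone Consumers}

Write $\alpha_j=e^{-\eps_j}$. For $J\subseteq\{1,\dots,k\}$, let $\maj(J)$ be $1$,
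$1/2$ or $0$ according as $\sum_{j\in J}\eps_j$ is more than, equal to, or less
than half of $\sum_j\eps_j$. For fixed $r_1,\dots,r_k$,
\begin{equation}\label{eq:vote}
 \Pr[\med(r_1,\dots,r_k)\ge t]=\maj(\{j:r_j\ge t\}).
\end{equation}
Let $F(p_1,\dots,p_k)=\E\maj(J)$, where each $j$ lies in $J$ independently with
probability $p_j$. The function $F$ is multilinear and non-decreasing, and
$F(1-p)=1-F(p)$. The following inequality is the main step.

\begin{lemma}\label{lem:vote}
If $0\le p_j\le1/(1+\alpha_j)$ for all $j$, then
\[
 F(\alpha_1p_1,\dots,\alpha_kp_k)\le e^{-\eps^*}F(p_1,\dots,p_k).
\]
\end{lemma}

\begin{proof}
Both sides are multilinear in $p$, so it is enough to check the vertices of the
box. Fix a set $B$, and let $p_j=1/(1+\alpha_j)$ for $j\in B$ and $p_j=0$
otherwise. Put
\[
 R_B=\sum_{j\in B}\sigma_j\eps_j,\qquad X=|R_B|,\qquad Y=|R-R_B|,\qquad
 s=\sum_{j\notin B}\eps_j.
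\]
Then $X$ and $Y$ are independent, and $Y\le s$. Define
\[
 D(u)=\sinh\frac{u-\eps^*}2,\qquad
 \rho(u)=\frac{D(u)}{\cosh(u/2)}
 =\cosh\frac{\eps^*}2\tanh\frac u2-\sinh\frac{\eps^*}2 .
\]
Both functions are strictly increasing and vanish at $\eps^*$.
Definition~\eqref{eq:star} says that $\E\,D(|R|)=0$. Given $X$ and $Y$, the value
$|R|$ is equally likely to be $X+Y$ or $|X-Y|$. Since
$D(a+b)+D(a-b)=2\cosh(b/2)D(a)$, we obtain
\begin{equation}\label{eq:split}
 \E\bigl[\cosh(X/2)\cosh(Y/2)\,\rho(\max(X,Y))\bigr]=0 .
\end{equation}

Let $\varphi(u)$ be $1$, $1/2$ or $0$ according as $u>s$, $u=s$ or $u<s$. The set
$J=\{j\in B:\sigma_j=1\}$ has $\maj(J)=\varphi(R_B)$. Its probability is
$Ce^{R_B/2}$ under $(p_j)$ and $Ce^{-R_B/2}$ under $(\alpha_jp_j)$, where
$C=\prod_{j\in B}(2\cosh(\eps_j/2))^{-1}$. So the inequality to be proved is
\[
 \E[\varphi(R_B)D(R_B)]\ge0 .
\]
If $s=0$, the left side is $\frac12\E\,D(|R|)=0$. If $s>0$, it is
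$\frac12\E[\varphi(X)D(X)]$, which is plainly non-negative when $s\ge\eps^*$.

Suppose then that $0<s<\eps^*$, so that $\rho(s)<0$. Checking the cases $X>s$,
$X=s$ and $X<s$ gives
\[
 \varphi(X)D(X)\ge\cosh(X/2)\,\rho(\max(X,s)).
\]
Replacing $\max(X,Y)$ by $\max(X,s)$ in~\eqref{eq:split} can only increase its
left side. By independence,
\[
 \E[\cosh(Y/2)]\cdot\E[\cosh(X/2)\,\rho(\max(X,s))]\ge0 .
\]
The last two displays prove the claim.
\end{proof}

We can now prove the first theorem, which we repeat here.

\compthm*

\begin{proof}
Let $H(t)=F(q_{\eps_1}(t),\dots,q_{\eps_k}(t))$. This function is continuous,
takes values in $(0,1)$, and satisfies $H(-t)=1-H(t)$. It is strictly decreasing,
because every $q_{\eps_j}$ is, and $\maj$ is monotone and not constant.
By~\eqref{eq:q} and Lemma~\ref{lem:vote}, $H(t+1)\le e^{-\eps^*}H(t)$ for
$t\ge-1/2$. So $H$ is $\eps^*$-steep.

\emph{Part 1.} Let $x$ be $\eps^*$-differentially private with range $N$, and take
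the thresholds of Lemma~\ref{lem:thresh} for $H$ and $x$. Let $x^{(j)}$ be the
mechanism that rounds $i+Z+U$ by these thresholds, with $Z\sim g_{\eps_j}$. It is
derivable from $G_{\eps_j}$, hence $\eps_j$-differentially private, and its tails
are $q_{\eps_j}(\tau_c-i)$.

For each value of the earlier outputs, Theorem~\ref{thm:char} gives an interaction
that makes $M_j$ as sharp as $x^{(j)}$. Apply it with fresh coins, and call the
result $a_j$. We output $\med(a_1,\dots,a_k)$.

Fix $i$ and a cut $c\le i$. Conditionally on everything before round $j$, the
event $a_j\ge c$ has probability at least $q_{\eps_j}(\tau_c-i)$. Replace the
indicators of these events, from last to first, by independent coins with exactly
these probabilities. As $\maj$ is monotone, no replacement increases its
expectation. By~\eqref{eq:vote},
\[
 \Pr[\med(a_1,\dots,a_k)\ge c]\ge H(\tau_c-i)\ge\bar x_{i,c}.
\]
For $c>i$ all the inequalities reverse. Thus our mechanism is as sharp as $x$, and
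Theorem~\ref{thm:char} applies.

\emph{Part 2.} Take $S=\{0,1\}$ and $l(i,r)=\one[i\ne r]$. Randomized response on
the bit $\one[i\ge1]$ at level $\eps$ has loss $1/(1+e^\eps)$. It suffices to show
that $L^*(M)\ge1/(1+e^{\eps^*})$.

We use the simulation of~\cite{KOV,MV}. Draw independent signs, the $j$th being
positive with probability $1/(1+\alpha_j)$ if $i=1$ and $\alpha_j/(1+\alpha_j)$ if
$i=0$. Let $P_0,P_1$ be the output distributions of $M_j$ on inputs $0,1$, given
the earlier outputs. Sample from $(P_1-\alpha_jP_0)/(1-\alpha_j)$ if the $j$th
sign is positive, and from $(P_0-\alpha_jP_1)/(1-\alpha_j)$ otherwise. By privacy
these are distributions, and the procedure reproduces $M$ on both inputs.

A sign vector $\sigma$ has probability $2^{-k}e^{R/2}/\E\cosh(R/2)$ on input $1$,
and $2^{-k}e^{-R/2}/\E\cosh(R/2)$ on input $0$. The average error of any guess
based on the signs is at least half the sum over $\sigma$ of the smaller of these,
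namely
\[
 \frac{\E\,e^{-|R|/2}}{2\,\E\cosh(R/2)}=\frac1{1+e^{\eps^*}}.
\]

\emph{Part 3.} The weighted median is $i+T$, where $T$ is the weighted median of
the noise variables. By~\eqref{eq:vote}, $\Pr[T\ge t]=H(t-1/2)$ for integers $t$.
So the tail of $T+U$ interpolates $H$ linearly between the half-integers. It is
therefore $\eps^*$-steep, and Lemma~\ref{lem:thresh} and Theorem~\ref{thm:char}
finish the proof.
\end{proof}

\starprop*

\begin{proof}
Let $\eps_1$ be the largest level and apply~\eqref{eq:split} with $B=\{1\}$. It
shows that $\tanh(\eps^*/2)$ is an average, with positive weights, of the values
of $\tanh(\max(\eps_1,Y)/2)$. The largest value of $Y$ is $\sum_{j>1}\eps_j$,
which gives part~1. Part~2 is the first-order expansion of~\eqref{eq:star}.

For part~3, put $a=\E\,e^{|R|/2}$ and $b=\E\,e^{-|R|/2}$. Then $a+b=2e^V$,
$b\le1\le a$ and $ab\ge1$. So $\eps^*\ge\ln a\ge\max\{V,\E|R|/2\}$, and
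$\E|R|\ge\|\eps\|/\sqrt2$ by Khintchine's inequality~\cite{Szarek}. Also
$\cosh(\eps^*/2)=(a+b)/(2\sqrt{ab})\le e^V$. Hence
$\eps^*/2\le V+\ln(1+\sqrt{1-e^{-2V}})\le V+\sqrt{2V}$, and $V\le\|\eps\|^2/8$.
\end{proof}

\subsection{Consumers with Arbitrary Loss-Functions}

In this subsection every release is an independent output of $G_\eps$, and
$\lambda,m,\theta,k_0$ are as in Theorem~\ref{thm:deriv}. Write
$g=g_{\lambda\eps}$ for the target noise and $A=g(0)\sim\lambda\eps/2$. We begin
with the lower bound, which uses only three consecutive counts.

\begin{lemma}\label{lem:lower}
Let $n\ge2$. If $G_{\lambda\eps}$ is derivable from $k$ releases, then
\[
 \binom km\tanh^m(\eps/2)\ge\theta\tanh(\lambda\eps/2).
\]
\end{lemma}

\begin{proof}
Let $P_i$ and $\E_i$ denote probability and expectation on input $i$, and let
$\mathcal E$ be the event that the derived mechanism outputs $1$. Then
$P_1(\mathcal E)=A$ and $P_0(\mathcal E)=P_2(\mathcal E)=e^{-\lambda\eps}A$.

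For a vector $r$ of releases, let $Q$ be the number of its entries equal to $1$.
Every integer $z$ satisfies $|z|+|z-2|-2|z-1|=2\cdot\one[z=1]$. So
$P_0(r)P_2(r)=e^{-2\eps Q}P_1(r)^2$, and therefore
$P_0(r)+P_2(r)\ge2e^{-\eps Q}P_1(r)$. Multiply by the probability that the
interaction sends $r$ to $1$, and sum over $r$. This gives
$e^{-\lambda\eps}\ge\E_1[e^{-\eps Q}\mid\mathcal E]$. By Jensen's inequality,
$\E_1[Q\mid\mathcal E]\ge\lambda$. Hence
\[
 \theta A\le\E_1\bigl[(Q-m+1)\one_{\mathcal E}\bigr]
 \le\E_1\binom Qm=\binom km g_\eps(0)^m.\qedhere
\]
\end{proof}

For the upper bound we use \emph{samplers}. A sampler reads a fixed number of
releases, and either fails or outputs an integer. Ours all commute with
translations of $\mathbb Z$. So the probability $\nu(z)$ of outputting $i+z$ does
not depend on $i$ or $n$. We call $\nu$ the \emph{law} of the sampler, and write
$|\nu|\le1$ for its total mass. Different samplers always read disjoint groups of
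releases.

The first sampler is exact, but may fail.

\begin{lemma}\label{lem:exact}
Let $h\ge j\ge2$ and $\Lambda=\binom hj\sum_zg_\eps(z)^j$. There is a sampler that
reads $h$ releases and has law $p\,g_{j\eps}$, where
$p\ge4^{-j}\Lambda(1-\Lambda)$. For fixed $j$, as $h\to\infty$ and $\eps\to0$,
\[
 \Lambda\sim\frac{h^j(\eps/2)^{j-1}}{j\cdot j!}.
\]
\end{lemma}

\begin{proof}
Call a set of $j$ releases \emph{good} if they coincide and no $j$ of the other
$h-j$ releases coincide. All good sets have the same common value, and at most
$2j-1$ releases take that value. So there are at most $4^j$ good sets. Output
their value with probability $4^{-j}$ times their number. The law is
\[
 4^{-j}\binom hj g_\eps(z)^j\,\Pr[\text{no $j$ of $h-j$ releases coincide}].
\]
The last factor does not depend on $z$, and is at least $1-\Lambda$. Finally,
$g_\eps^j$ is proportional to $g_{j\eps}$, and its sum is
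$\tanh^j(\eps/2)/\tanh(j\eps/2)$.
\end{proof}

An exact sampler for a higher level can repair an approximate sampler for $g$.
Write $\Delta u(z)=u(z+1)-2u(z)+u(z-1)$, let $\one_0$ be the indicator of $z=0$,
and measure errors in the norm
\[
 \|u\|_g=\sup_{z\in\mathbb Z}\max\left\{\frac{|u(z)|}{g(z)},\
 \frac{|\Delta u(z)|}{\eps^2(g(z)+\one_0(z))}\right\}.
\]
Note that $|\sum_zu(z)|\le\|u\|_g$. From now on $\eps$ is sufficiently small.

\begin{lemma}\label{lem:repair}
For each integer $j>\lambda$ there is $c_0=c_0(j,\lambda)>0$ with the following
property. Suppose one sampler has law $p\,g_{j\eps}$ with $p>0$, and another never
fails and has a law $\nu$ with $\|\nu-g\|_g\le c_0p$. Then they can be combined
into a sampler with law exactly $g$.
\end{lemma}

\begin{proof}
Put $\kappa_s=2\cosh(s\eps)-2\sim s^2\eps^2$ and $\Gamma u=\kappa_ju-\Delta u$.
The inequality $\Gamma u\ge0$ is the three-term condition of~\cite{GS} for
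derivability from $G_{j\eps}$. Direct calculation gives
$\kappa_sg_{s\eps}-\Delta g_{s\eps}=\kappa_s\one_0$. Hence
\[
 \Gamma g_{j\eps}=\kappa_j\one_0,\qquad
 \Gamma g=\kappa_\lambda\one_0+(\kappa_j-\kappa_\lambda)g\ge c_1\eps^2(g+\one_0)
\]
for a constant $c_1>0$. Also
$|\Gamma(\nu-g)|\le(\kappa_j+\eps^2)\|\nu-g\|_g\,(g+\one_0)$. So if $c_0$ is small
enough, the sequence
\[
 u=g-(1-p)\nu=p\,g-(1-p)(\nu-g)
\]
satisfies $\Gamma u\ge0$. As $u$ sums to $p$, the sequence
$\pi=\Gamma u/(p\kappa_j)$ is a probability distribution. Since $\Gamma$ commutes
with convolution, $p\,g_{j\eps}*\pi=u$.

Run the first sampler. If it succeeds, add independent noise drawn from $\pi$ to
its output. Otherwise run the second. The resulting law is $u+(1-p)\nu=g$.
\end{proof}

It remains to approximate $g$ in this norm. Fix $\xi\in(0,1/2]$. Constants in
error bounds may depend on $\lambda$ and $\xi$. We need three preparations.

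\emph{Passing from functions to sequences.} Let $u:\mathbb R\to\mathbb R$ be
continuous, and twice continuously differentiable on each of $(-\infty,0]$ and
$[0,\infty)$. Then
\begin{equation}\label{eq:disc}
 |u|,|u'|,|u''|\le\eta\,e^{-\lambda|t|}
 \quad\Longrightarrow\quad\|A\,u(\eps\,\cdot)\|_g=O(\eta).
\end{equation}
For $z\ne0$ this is Taylor's theorem on one half-line. At $z=0$ the second
difference is at most $2A\eps\eta=O(\eps^2\eta)$ in absolute value.

\emph{Locating the count roughly.} A \emph{locator} is the median of an odd number
$h'=(1+o(1))\xi k_0$ of releases. Write it as $i+W/\eps$. The variable $W$ is
symmetric. The proof of part~3 of Theorem~\ref{thm:comp} gives
$\Pr[W/\eps\ge t]\le e^{-\eps^*t}$ for $t\ge0$, and
Proposition~\ref{prop:star} gives $\eps^*\ge\eps\sqrt{h'/8}$. Therefore
\begin{equation}\label{eq:mom}
 \E\bigl[|W|^se^{\lambda|W|}\bigr]=O(k_0^{-s/2})\qquad(s=0,1,2).
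\end{equation}
Suppose that $u\in C^2(\mathbb R)$, that $u''$ is locally Lipschitz, and that the
derivatives of $u$ of order at most three are $O(e^{-\lambda|t|})$ where they
exist. By the mean value theorem and~\eqref{eq:mom},
\begin{equation}\label{eq:smooth}
 \bigl|\E\,u^{(s)}(t-W)-u^{(s)}(t)\bigr|=O(\eta)\,e^{-\lambda|t|}\qquad(s=0,1,2)
\end{equation}
with $\eta=k_0^{-1/2}$. If also $u\in C^4$ and $u^{(4)}=O(e^{-\lambda|t|})$, then
Taylor's theorem and $\E W=0$ give~\eqref{eq:smooth} with $\eta=1/k_0$. Since
$m\ge2$, we have $1/k_0=O(\eps^{1/m})$.

\emph{A cutoff.} Let $b>0$ be a sufficiently small constant, depending on
$\lambda$ and $\xi$. Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$
supported in $[-b,b]$, with $\chi(0)=1$. If $\theta<1$, we require
$\chi(t)\le e^{-t^2/8}$. If $\theta=1$, we require instead that $\chi=1$ near $0$.

The next sampler collects coincidences near the true count and wastes few of them.

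\begin{lemma}\label{lem:window}
Let $1\le j\le m$ and $0<v\le2$, and define $h>0$ by
$(h\,g_\eps(0))^j/j!=(1+\xi)vA$. There is a sampler that reads at most
$h+(2+o(1))\xi k_0$ releases and whose law $\nu$ satisfies, uniformly in $v$,
\[
 \bigl\|\nu-vA\,e^{-j\eps|\cdot|}\chi(\eps\,\cdot)\bigr\|_g=O(\eps^{1/m}).
\]
\end{lemma}

\begin{proof}
Compute a locator $\hat\imath$, and let the \emph{window} be the set of integers
within $b/\eps$ of it. For the moment, read a further Poisson number of releases,
with mean $h$. The numbers of these releases equal to $i+z$, for $z\in\mathbb Z$,
are independent Poisson variables with means $\mu_z=h\,g_\eps(z)$. Note that
$\mu_0=O(\eps^{1/j})=O(\eps^{1/m})$.

Let $\omega(W)$ be the probability, given the locator, that each point of the
window occurs fewer than $j$ times. It is an even function of $W$. For small $b$
and $\eps$, a union bound gives
\[
 \omega(W)\ge1-(2b/\eps+1)\,\mu_0^j/j!\ge1/(1+\xi).
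\]
So $\gamma=1/((1+\xi)\,\E\,\omega(W))$ is at most $1$. If one point $y$ of the
window occurs exactly $j$ times and all the others occur fewer than $j$ times,
output $y$ with probability $\gamma\chi(\eps(y-\hat\imath))$. In all other cases
fail. The law is
\[
 \gamma\,\frac{\mu_z^j/j!}{\sum_{s<j}\mu_z^s/s!}\,\E[\omega(W)\chi(\eps z-W)]
 =vA\,e^{-j\eps|z|}\,\frac{\E\,\chi(\eps z-W')}{\sum_{s<j}\mu_z^s/s!},
\]
where $W'$ has density $\omega/\E\,\omega\le1+\xi$ with respect to the
distribution of $W$.

The variable $W'$ is symmetric and satisfies~\eqref{eq:mom}.
So~\eqref{eq:smooth} holds for $\chi$ and $W'$, with $\eta=\eps^{1/m}$. As a
function of $t=\eps z$, we have $\mu_z=\mu_0e^{-|t|}$. The reciprocal of the
denominator is thus $1+O(\mu_0)$, and its first two derivatives are $O(\mu_0)$ on
each half-line. Now~\eqref{eq:disc} gives the stated estimate.

Finally, let the sampler fail if the Poisson number exceeds $h+\xi k_0$. Since
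$h=O(k_0)$, this has probability $e^{-\Omega(k_0)}$, independently of the locator.
By~\eqref{eq:mom} and Markov's inequality, $\nu(z)$ changes by at most
\[
 e^{-\Omega(k_0)}\Pr[|\eps z-W|\le b]=O(e^{-\Omega(k_0)})\,e^{-\lambda\eps|z|}.
\]
The norm of this change is $O(\eps^{-3}e^{-\Omega(k_0)})=o(\eps)$.
\end{proof}

We now have all the pieces of the second theorem.

\derivthm*

\begin{proof}
Lemma~\ref{lem:lower} and $\binom km\le k^m/m!$ give
\[
 K_n(\eps,\lambda)\ge(2/\eps)\bigl(m!\,\theta\tanh(\lambda\eps/2)\bigr)^{1/m}
 =(1-o(1))\,k_0 .
\]
For the upper bound, define $f$ by
\begin{equation}\label{eq:dec}
 e^{-\lambda|t|}=\theta e^{-m|t|}\chi(t)+(1-\theta)e^{-(m-1)|t|}\chi(t)+f(t).
\end{equation}
If $\theta=1$, then $f=(1-\chi)e^{-\lambda|t|}$ is non-negative and $C^\infty$.
So~\eqref{eq:smooth} holds for $f$ with $\eta=\eps^{1/m}$.

If $\theta<1$, Hoeffding's lemma gives
$\theta e^{-(1-\theta)|t|}+(1-\theta)e^{\theta|t|}\le e^{t^2/8}$, so again
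$f\ge0$. The function $f$ is even and smooth on each closed half-line. Its right
derivative at $0$ is $-\lambda+\theta m+(1-\theta)(m-1)=0$. Hence $f\in C^2$ and
$f''$ is locally Lipschitz. Since $f=e^{-\lambda|t|}$ outside $[-b,b]$,
\eqref{eq:smooth} holds for $f$ with $\eta=k_0^{-1/2}$.

We run three samplers in order, one for each term of~\eqref{eq:dec}, and stop at
the first success.
\begin{enumerate}
\item The sampler of Lemma~\ref{lem:window} with $j=m$ and $v=\theta$. Here
$h\sim(1+\xi)^{1/m}k_0$. Its law $\nu_1$ has
$|\nu_1|\le A(2b/\eps+1)+o(1)\le1/2$.
\item If $\theta<1$, the sampler of Lemma~\ref{lem:window} with $j=m-1$ and
$v=(1-\theta)/(1-|\nu_1|)\le2$. Here $h=o(k_0)$. Call its law $\nu_2$, and put
$\nu_2=0$ if $\theta=1$.
\item A fresh locator plus an independent integer $z$, drawn with probability
proportional to $f(\eps z)$. This never fails, and its law is
$\E f(\eps z-W)/\sum_yf(\eps y)$.
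\end{enumerate}
By Lemma~\ref{lem:window} and~\eqref{eq:dec}, the first two stages contribute
$\nu_1+(1-|\nu_1|)\nu_2$, which is within $O(\eps^{1/m})$ of
$g-Af(\eps\,\cdot)$ in norm. Summing over $z$, we see that the third stage is
reached with probability $A\sum_yf(\eps y)+O(\eps^{1/m})$. Moreover
$A\sum_yf(\eps y)\ge1-A(2b/\eps+1)\ge1/2$. So the third stage contributes
\[
 \bigl(1+O(\eps^{1/m})\bigr)\,A\,\E f(\eps z-W),
\]
where the first factor does not depend on $z$. By~\eqref{eq:disc}
and~\eqref{eq:smooth}, the law $\nu$ of the whole procedure satisfies
\[
 \|\nu-g\|_g=
 \begin{cases}
  O(\eps^{1/m}+k_0^{-1/2})&\text{if }\theta<1,\\
  O(\eps^{1/m})&\text{if }\theta=1.
 \end{cases}
\]
The procedure never fails, and it reads at most $(1+6\xi+o(1))k_0$ releases.

Suppose $\lambda$ is not an integer. Apply Lemma~\ref{lem:exact} with
$j=m>\lambda$ to $\lfloor\xi k_0\rfloor$ further releases. Then
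$\Lambda\to\xi^m\lambda\theta/m\in(0,1)$, so $p$ is bounded away from $0$, while
$\|\nu-g\|_g\to0$. Lemma~\ref{lem:repair} yields a sampler with law $g$ that reads
at most $(1+7\xi+o(1))k_0$ releases. As $\xi$ is arbitrary,
$K_n(\eps,\lambda)\le(1+o(1))k_0$.

Suppose $\lambda=m$. Fix $\xi=1/2$, and apply Lemma~\ref{lem:exact} with $j=m+1$
to $\lfloor Ck_0\rfloor$ further releases, for a constant $C$. Then
$\Lambda\sim c_2C^{m+1}\eps^{1/m}$, where $c_2>0$ depends only on $m$. The bound
$\|\nu-g\|_g=O(\eps^{1/m})$ does not involve $C$. So Lemma~\ref{lem:repair}
applies once $C$ is large enough, and $K_n(\eps,\lambda)=O(k_0)$.

None of the samplers depends on $n$, so the bounds are uniform in $n$.
\end{proof}

\section{Conclusion}

Universal utility for a count has an exact composition law, and independent
geometric releases attain it through their weighted median. Monotonicity of the
loss-function is essential. Without it, raising a small level by any constant
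factor requires coinciding releases, and the number of releases needed grows as a
power of $1/\eps$.

We have not determined the leading constant of $K_n(\eps,\lambda)$ at integer
$\lambda$, or its order when $\lambda$ grows with $1/\eps$. We also do not know
how usefulness composes when the levels themselves are chosen adaptively.

\appendix

\section{A Consumer Who Receives the Whole Privacy Budget}
\label{app:best}

Theorem~\ref{thm:comp} identifies the consumer who gains least from independent
geometric releases. Here is a monotone consumer who gains as much as their total
privacy cost allows. Put $q=\prod_j1/(1+\alpha_j)$ and $p=q\prod_j\alpha_j$. Let
$S=\{0,1\}$ and
\[
 l(0,r)=\one[r\ne0]-p,\qquad l(1,r)=\one[r\ne1]-(1-q),
\]
with $l(i,r)=0$ for $i\ge2$. Suppose the consumer answers $1$ when all $k$
releases are at least $1$, and answers $0$ otherwise. It then answers $1$ with
probability $p$ on input $0$ and with probability $q$ on input $1$, so its loss is
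$0$.

Any mechanism $x$ with $L(x)\le0$ has $x_{1,1}\ge q$ and $x_{0,1}\le p$. If $x$ is
$\eps$-differentially private, then $e^\eps\ge q/p$, that is,
$\eps\ge\sum_j\eps_j$.

\end{document}
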